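# A Short Proof that the $\mathcal U$-Lagrangian of a Sum of Largest Eigenvalues Is Smooth at Relative Interior Subgradients

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the smoothness theorem of Huang, Lu, Yuan and Li for the $\mathcal U$-Lagrangian of the sum of the $k$ largest eigenvalues of an affine symmetric matrix function. Under transversality, and for a subgradient in the relative interior of the subdifferential, the $\mathcal U$-Lagrangian is real analytic near the origin. Its gradient comes from one subgradient inequality and its Hessian from one commutator. The published statement also admits relative boundary subgradients, and a $5\times5$ example shows that it is false in that generality. Under transversality, however, the derivative formulas hold for every subgradient when the Lagrangian is evaluated along the smooth track. The same coordinates give local quadratic convergence of the decomposition algorithm under transversality and a positive definiteness condition.

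**KEYWORDS** $\mathcal{VU}$-decomposition; $\mathcal U$-Lagrangian; sum of eigenvalues; transversality; matrix exponential

**MATHEMATICAL SUBJECT CLASSIFICATION** 49J52; 15A18; 52A41; 65K10

## 1. Introduction

Many problems in control, structural design and combinatorial optimization require the minimization of a function of eigenvalues; see the survey [1]. We consider the model problem

$$
(P)\qquad \min_{x\in\mathbb R^m} f_k(x):=F_k(A(x)),\qquad F_k(X):=\lambda_1(X)+\dots+\lambda_k(X),
$$

where $A(x)=A_0+\mathscr Ax$ is an affine mapping into the symmetric $n\times n$ matrices and the eigenvalues are in decreasing order. The function $F_k$ is convex, but it is not differentiable where $\lambda_k=\lambda_{k+1}$.

The subdifferential of $F_k$ was described by Overton and Womersley [2] and by Hiriart-Urruty and Ye [3]. Second-order methods that hold the multiplicity fixed were analyzed in [4, 5]. The $\mathcal U$-Lagrangian of Lemaréchal, Oustry and Sagastizábal [6] explains such methods by minimizing out the directions of nonsmoothness. Oustry [7] proved that it is $C^\infty$ for $k=1$, assuming transversality and a relative interior subgradient.

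The main theorem of Huang, Lu, Yuan and Li [8, Theorem 3.4] states the result for general $k$, with formulas for the gradient and the Hessian. For the proof, they refer to an adaptation of [7, Theorem 4.12]. That approach rests on local equations for the manifold of fixed multiplicity and on continuity properties of the $\mathcal U$-Lagrangian and its minimizers.

A second route goes through partial smoothness. Daniilidis, Drusvyatskiy and Lewis [9] lift this property from polyhedral functions to spectral functions, using transfer theorems for smoothness, prox-regularity and subdifferentials. One then applies the chain rule of Lewis [10] and the relation between the $\mathcal U$-Lagrangian and the active manifold; see Miller and Malick [11] and, recently, Liu [12]. The explicit Hessian still has to be computed afterwards.

The proof given here needs none of this theory, and it uses no perturbation theorem for eigenvectors or spectral projections. We write nearby matrices as rotations of block diagonal matrices, in a chart whose derivative is the identity. Applying the same rotation to a subgradient certifies the minimizer and gives the gradient. Differentiating the rotation once gives the Hessian. The matrix case and the composite case are treated together. The only outside tools are the inverse and implicit function theorems and elementary convex calculus.

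Several ingredients come from earlier work. Overton and Womersley [4] parametrized matrices with a multiple largest eigenvalue by the matrix exponential. The construction of a track followed by a linear system for multipliers appears in [7, 8] and in Mifflin and Sagastizábal [13]. Lewis and Liang [14] describe abstract coordinates on subdifferential graphs, and the divided differences in the Hessian are familiar from Lewis and Sendov [15]. Our contribution is to combine these ideas into a direct argument. It also gives analyticity and removes the assumption in [8] that all eigenvalues above $\lambda_k$ coincide.

One part of the published statement cannot be proved. The theorem in [8] is asserted for every subgradient, but at a relative boundary subgradient the $\mathcal U$-Lagrangian need not be twice differentiable. We prove all its assertions for relative interior subgradients. For the remaining subgradients, we prove the same formulas for the Lagrangian along the track, and we determine at which nearby points the two functions agree.

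Section 2 fixes the notation, and Section 3 proves the main theorem. Section 4 derives the second-order expansion and the convergence result of [8]. Section 5 contains the counterexample, and Section 6 concludes.

## 2. Preparation and preliminary results

### 2.1. Notation

The space $S_n$ of real symmetric matrices carries the scalar product $\langle X,Y\rangle=\operatorname{tr}XY$. We write $[K,X]=KX-XK$, and $X^\dagger$ is the Moore–Penrose inverse. The adjoint of $\mathscr A$ is $\mathscr A^\star$. The orthogonal projection onto a subspace $\mathcal U$ is $\operatorname{proj}_{\mathcal U}$, and $\operatorname{proj}^*_{\mathcal U}$ is the inclusion.

Fix $x^*$, and let $X^*=A(x^*)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put $\lambda_0=+\infty$ and $\lambda_{n+1}=-\infty$. If $\lambda_k=\lambda_{k+1}$, choose $p<k<q$ so that $X^*$ belongs to

$$
\mathcal M=\{X\in S_n:\lambda_p(X)>\lambda_{p+1}(X)=\dots=\lambda_q(X)>\lambda_{q+1}(X)\}.
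$$

If $\lambda_k>\lambda_{k+1}$, put $p=q=k$ and $\mathcal M=\{X:\lambda_k(X)>\lambda_{k+1}(X)\}$.

We choose the basis so that $X^*=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$, and partition matrices into blocks of sizes $p$, $q-p$ and $n-q$. Empty blocks are allowed, and conditions on them are vacuous. A symmetric block diagonal matrix is *separated* if the eigenvalues of each block exceed those of all later blocks. Block diagonal matrices near $X^*$ are separated. A separated matrix lies in $\mathcal M$ exactly when its middle block is scalar, that is, a multiple of $I$.

### 2.2. Subdifferentials and the $\mathcal U$-Lagrangian

The following description is classical [2, 3, 16]. We include a proof for completeness.

**Lemma 2.1.** *The function $F_k$ is the support function of $\mathcal C=\{G:0\preceq G\preceq I,\ \operatorname{tr}G=k\}$. If $B$ is separated with scalar middle block and $R$ is orthogonal, then*

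$$
\partial F_k(RBR^T)=\{R\operatorname{Diag}(I,Z,0)R^T:\ 0\preceq Z\preceq I,\ \operatorname{tr}Z=k-p\}.\tag{2.1}
$$

*Proof.* By orthogonal invariance, it suffices to consider $X=\operatorname{Diag}(\mu_1,\dots,\mu_n)$ with decreasing entries. Take $\tau=\mu_k$ if $\mu_k=\mu_{k+1}$, and $\mu_k>\tau>\mu_{k+1}$ otherwise. For $G\in\mathcal C$,

$$
F_k(X)-\langle G,X\rangle=\sum_{i\le k}(\mu_i-\tau)(1-G_{ii})+\sum_{i>k}(\tau-\mu_i)G_{ii}\ge0.
$$

Equality holds exactly when $G_{ii}=1$ for $\mu_i>\tau$ and $G_{ii}=0$ for $\mu_i<\tau$. A zero diagonal entry of a positive semidefinite matrix forces a zero row. Applied to $I-G$ and $G$, this shows that equality means $G=\operatorname{Diag}(I,Z,0)$. Such matrices exist in $\mathcal C$, so $F_k$ is its support function and these maximizers form the subdifferential. ∎

Consequently, the subspace parallel to $\partial F_k(X^*)$ and its orthogonal complement are

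$$
\mathcal V=\{\operatorname{Diag}(0,Z,0):Z\in S_{q-p},\ \operatorname{tr}Z=0\},\qquad
\mathcal U=\{Y\in S_n:\text{the middle block of }Y\text{ is scalar}\}.
$$

The relative interior of $\partial F_k(X^*)$ is given by $0\prec Z\prec I$.

We use two standard rules [17, Theorems 23.9 and 6.6]: $\partial f_k(x)=\mathscr A^\star\partial F_k(A(x))$ and $\operatorname{ri}\partial f_k(x)=\mathscr A^\star\operatorname{ri}\partial F_k(A(x))$. The corresponding subspaces for $f_k$ at $x^*$ are therefore

$$
\mathcal V_f=\mathscr A^\star\mathcal V,\qquad \mathcal U_f=\mathcal V_f^\perp=\{u:\mathscr Au\in\mathcal U\}.
$$

For $g^*\in\partial f_k(x^*)$, the *$\mathcal U$-Lagrangian* is the finite convex function

$$
L(u)=\inf_{v\in\mathcal V_f}\{f_k(x^*+u+v)-\langle g^*,v\rangle\},\qquad u\in\mathcal U_f.\tag{2.2}
$$

**Definition 2.1.** The *transversality condition* at $x^*$ is

$$
(\mathbf T)\qquad \ker\mathscr A^\star\cap\mathcal V=\{0\}.
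$$

It says that $\mathscr A^\star:\mathcal V\to\mathcal V_f$ is an isomorphism. Under (T), exactly one $G^*\in\partial F_k(X^*)$ satisfies $\mathscr A^\star G^*=g^*$, and $G^*$ is a relative interior subgradient whenever $g^*$ is. Rotating the basis within the middle block, we may assume that $G^*=\operatorname{Diag}(\gamma_1,\dots,\gamma_n)$.

## 3. Smoothness of the $\mathcal U$-Lagrangian

Let $E_\nu$ be the orthogonal projection onto the eigenspace of $X^*$ for the eigenvalue $\nu$. Summing over the distinct eigenvalues, define the operator $H=H(X^*,G^*)$ on $S_n$ by

$$
HY=\sum_\nu\Big(G^*E_\nu\,Y\,(\nu I-X^*)^\dagger+(\nu I-X^*)^\dagger\,Y\,G^*E_\nu\Big).\tag{3.1}
$$

In entries, $(HY)_{ij}=\dfrac{\gamma_i-\gamma_j}{\lambda_i-\lambda_j}Y_{ij}$ if $\lambda_i\ne\lambda_j$, and $(HY)_{ij}=0$ otherwise. In particular, $H$ is symmetric.

For $Y\in S_n$, let $Y^b$ be its block diagonal part. Let $K(Y)$ be the skew-symmetric matrix with zero diagonal blocks whose other entries are $Y_{ij}/(\lambda_j-\lambda_i)$. Comparing entries gives

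$$
[K(Y),X^*]=Y-Y^b,\qquad [K(Y),G^*]=HY.\tag{3.2}
$$

The diagonal blocks of $HY$ vanish because $\gamma_i$ is constant on each outer block and $\lambda_i$ is constant on the middle one.

**Lemma 3.1.** *The mapping*

$$
\Psi(Y)=e^{K(Y)}(X^*+Y^b)e^{-K(Y)}
$$

*is an analytic diffeomorphism from a neighborhood of $0$ in $S_n$ onto a neighborhood of $X^*$, and $D\Psi(0)$ is the identity. For small $Y$, we have $\Psi(Y)\in\mathcal M$ if and only if $Y\in\mathcal U$.*

*Proof.* By (3.2), $D\Psi(0)Y=[K(Y),X^*]+Y^b=Y$, so the inverse function theorem applies. For small $Y$, the matrix $\Psi(Y)$ is orthogonally similar to the separated matrix $X^*+Y^b$. Its middle block is scalar exactly when $Y\in\mathcal U$. ∎

Thus $\mathcal V$ is the normal space to $\mathcal M$ at $X^*$, and (T) is the usual transversality of $A$ to $\mathcal M$. We can now state the main result.

**Theorem 3.1.** *Assume (T), and let $g^*\in\partial f_k(x^*)$. The following statements hold for all sufficiently small $u\in\mathcal U_f$.*

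*(1) In a fixed neighborhood of $0$ in $\mathcal V_f$, there is a unique $v(u)$ such that $X(u):=A(x^*+u+v(u))\in\mathcal M$. Let the columns of $P$ and $Q$ be orthonormal eigenvectors of $X(u)$ for the eigenvalues numbered $1,\dots,p$ and $p+1,\dots,q$, respectively. There is a unique $Z(u)\in S_{q-p}$ of trace $k-p$ such that*

$$
G(u):=PP^T+QZ(u)Q^T\quad\text{satisfies}\quad \mathscr A^\star G(u)-g^*\in\mathcal U_f.\tag{3.3}
$$

*The mappings $v$ and $G$ are analytic, with $v(0)=0$, $Dv(0)=0$ and $G(0)=G^*$. The Lagrangian along the track,*

$$
\ell(u):=f_k(x^*+u+v(u))-\langle g^*,v(u)\rangle,
$$

*is also analytic.*

*(2) If $g^*\in\operatorname{ri}\partial f_k(x^*)$, then $L=\ell$ near $0$. Hence $L$ is analytic there, and*

$$
\nabla L(u)=\operatorname{proj}_{\mathcal U_f}\mathscr A^\star G(u),\qquad \nabla L(0)=\operatorname{proj}_{\mathcal U_f}g^*,\tag{3.4}
$$

$$
\nabla^2L(0)=\operatorname{proj}_{\mathcal U_f}\circ\mathscr A^\star\circ H\circ\mathscr A\circ\operatorname{proj}^*_{\mathcal U_f}.\tag{3.5}
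$$

*(3) For every $g^*\in\partial f_k(x^*)$, formulas (3.4) and (3.5) hold with $\ell$ in place of $L$. Moreover, $L(u)=\ell(u)$ if and only if $0\preceq Z(u)\preceq I$.*

*Proof.* (1) By Lemma 3.1, the condition on $v$ is

$$
\operatorname{proj}_{\mathcal V}\Psi^{-1}(A(x^*+u+v))=0.
$$

Since $\mathscr A\,\mathcal U_f\subset\mathcal U$, the derivative of the left side at the origin is $(u,v)\mapsto\operatorname{proj}_{\mathcal V}\mathscr Av$. The mapping $\operatorname{proj}_{\mathcal V}\mathscr A:\mathcal V_f\to\mathcal V$ is the adjoint of the isomorphism $\mathscr A^\star:\mathcal V\to\mathcal V_f$. The implicit function theorem therefore gives a locally unique analytic solution $v(u)$, with $v(0)=0$ and $Dv(0)=0$.

Put $Y(u)=\Psi^{-1}(X(u))\in\mathcal U$ and $R(u)=e^{K(Y(u))}$. Then

$$
X(u)=R(u)\big(X^*+Y(u)^b\big)R(u)^T,\qquad R(0)=I,\qquad DR(0)h=K(\mathscr Ah).\tag{3.6}
$$

Hence $F_k(X(u))=\langle G^*,X^*+Y(u)^b\rangle$, so $\ell$ is analytic. By (3.6), the matrices $PP^T+QZQ^T$ with $\operatorname{tr}Z=k-p$ are exactly the matrices $R(u)(G^*+W)R(u)^T$ with $W\in\mathcal V$. Condition (3.3) becomes

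$$
\operatorname{proj}_{\mathcal V_f}\mathscr A^\star\big(R(u)(G^*+W)R(u)^T-G^*\big)=0.
$$

This is a square linear system for $W$ with analytic coefficients. At $u=0$ it reads $\mathscr A^\star W=0$, which is nonsingular by (T). So it has a unique solution $W(u)$, analytic in $u$, with $W(0)=0$.

(2) Now $G^*$ is a relative interior subgradient, so the middle block of $G^*+W(u)$ lies between $0$ and $I$ for small $u$. By (2.1), $g(u):=\mathscr A^\star G(u)$ is a subgradient of $f_k$ at $x^*+u+v(u)$. By (3.3), it has the same $\mathcal V_f$-component as $g^*$. The subgradient inequality thus reads

$$
f_k(x^*+u'+v')-\langle g^*,v'\rangle\ \ge\ \ell(u)+\langle g(u),u'-u\rangle\qquad(u'\in\mathcal U_f,\ v'\in\mathcal V_f).
$$

Taking $u'=u$ shows that $v(u)$ attains the infimum in (2.2), so $L=\ell$ near $0$. Taking the infimum over $v'$ shows that $\operatorname{proj}_{\mathcal U_f}g(u)$ is a subgradient of $L$ at $u$. Since $L$ is smooth there, (3.4) follows.

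Differentiate $G(u)=R(u)(G^*+W(u))R(u)^T$ at $0$. By (3.6) and (3.2),

$$
DG(0)h=[K(\mathscr Ah),G^*]+DW(0)h=H\mathscr Ah+DW(0)h.
$$

The last term lies in $\mathcal V$, on which $\operatorname{proj}_{\mathcal U_f}\mathscr A^\star$ vanishes. This proves (3.5).

(3) Let $G_0\in\partial F_k(X^*)$ be the subgradient with scalar middle block, and put $G_1=(G_0+G^*)/2$. Both lie in the relative interior, and $G^*=2G_1-G_0$. The track $v(u)$ does not depend on the subgradient, while $\ell$, $H$ and, by uniqueness, $G(u)$ depend on it affinely. The formulas for $G^*$ therefore follow from those for $G_0$ and $G_1$.

Finally, $v(u)$ solves the convex problem (2.2) if and only if some $g\in\partial f_k(x^*+u+v(u))$ satisfies $g-g^*\in\mathcal U_f$. By (2.1) and the uniqueness in (1), this is equivalent to $0\preceq Z(u)\preceq I$. ∎

**Remark 3.1.** For relative interior subgradients, parts (1) and (2) contain all three assertions of [8, Theorem 3.4].

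- Take $A$ to be the identity of $S_n$, so that (T) is automatic. Then $X(\cdot)$ is the tangential parametrization of $\mathcal M$, and (3.3)–(3.4) give [8, (3.14)–(3.15)].
- If $\lambda_1=\dots=\lambda_p$, put $E=\operatorname{Diag}(I,0,0)$. At most two terms of (3.1) survive, with $G^*E_{\lambda_1}=E$ and $G^*E_{\lambda_{p+1}}=G^*-E$. This gives [8, (3.16)–(3.17)]. Since (3.1) does not refer to the partition, the same substitution works when $\lambda_k>\lambda_{k+1}$ and $p$ is chosen as in [8].
- For general $A$, (3.4)–(3.5) give [8, (3.18)–(3.19)]. The factored form [8, (3.20)] follows from $\mathscr A\,\mathcal U_f\subset\mathcal U$.

## 4. Second-order expansion and algorithm

### 4.1. Expansion along the smooth track

Part (3) of the theorem gives the expansion of [8, Corollary 3.1] for every subgradient.

**Corollary 4.1.** *Assume (T), and let $g^*\in\partial f_k(x^*)$. If $d\to0$ with $A(x^*+d)\in\mathcal M$, and $u=\operatorname{proj}_{\mathcal U_f}d$, then*

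$$
f_k(x^*+d)=f_k(x^*)+\langle g^*,d\rangle+\tfrac12\langle\mathscr Au,H\mathscr Au\rangle+O(\|d\|^3).
$$

*Proof.* By uniqueness, $d=u+v(u)$. Hence $f_k(x^*+d)=\ell(u)+\langle g^*,v(u)\rangle$, and Taylor's formula for $\ell$ gives the result. ∎

### 4.2. The decomposition scheme

The following iteration is Algorithm 2 of [8], with the operator (3.1) and the indices $p,q$ of Section 2.

**Algorithm 1.** Let $x$ be near $x^*$.

**$\mathcal V$-Step.** Compute orthonormal eigenvector matrices $P,Q$ of $A(x)$ for the eigenvalues numbered $1,\dots,p$ and $p+1,\dots,q$. Form $\hat X$ by replacing each eigenvalue of the second group by $\lambda_{p+1}(A(x))$.

**Dual-Step.** Minimize $\|\mathscr A^\star\hat G\|$ over $\hat G=PP^T+QZQ^T$ with $Z\in S_{q-p}$ and $\operatorname{tr}Z=k-p$. Put $\hat H=H(\hat X,\hat G)$.

**$\mathcal U$-Step.** Minimize $\langle\hat G,\mathscr Ad\rangle+\frac12\langle\mathscr Ad,\hat H\mathscr Ad\rangle$ over those $d$ for which $Q^T(A(x+d)-\hat X)Q$ is scalar.

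**Update.** Put $x_+=x+d$.

The chart also yields the convergence result [8, Theorem 4.4].

**Theorem 4.1.** *Assume (T) and $0\in\partial f_k(x^*)$, and take $g^*=0$. Suppose that $\langle\mathscr Ah,H\mathscr Ah\rangle>0$ for all nonzero $h\in\mathcal U_f$. Then $x_+$ is uniquely defined for $x$ near $x^*$, and $\|x_+-x^*\|=O(\|x-x^*\|^2)$.*

*Proof.* Put $\varepsilon=\|x-x^*\|$, $N=K(\Psi^{-1}(A(x)))$ and $R=e^N$. Then

$$
\hat X=R(X^*+B)R^T,\qquad \hat G=R(G^*+W)R^T,
$$

where $B\in\mathcal U$ is block diagonal, $W\in\mathcal V$, and $N,B=O(\varepsilon)$. The Dual-Step is a least squares problem for $W$. Its operator is uniformly injective by (T), and its residual at $W=0$ is $O(\varepsilon)$. So $W$ is unique and $W=O(\varepsilon)$.

Apply (3.2) at $(\hat X,\hat G)$, after diagonalizing within the blocks. For symmetric block diagonal $C$ and skew-symmetric $J$ with zero diagonal blocks, it gives

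$$
\hat H\big(R([J,X^*+B]+C)R^T\big)=R[J,G^*+W]R^T.\tag{4.1}
$$

Since $(J,C)\mapsto[J,X^*]+C$ is an isomorphism onto $S_n$, it follows that $\hat H\to H$ as $\varepsilon\to0$. Since $R$ commutes with $N$, (4.1) also gives

$$
\hat H[N,\hat X]=[N,\hat G],\qquad \hat H(RBR^T)=0,\qquad \hat H(A(x)-\hat X)=0.
$$

Expanding $X^*=R^T\hat XR-B$ and $G^*=R^T\hat GR-W$, we find

$$
X^*=\hat X-[N,\hat X]-RBR^T+O(\varepsilon^2),\qquad G^*=\hat G-[N,\hat G]-RWR^T+O(\varepsilon^2).
$$

Therefore

$$
\operatorname{proj}_{\mathcal V}\big(R^T(X^*-\hat X)R\big)=O(\varepsilon^2),\qquad
\hat G+\hat H(X^*-A(x))=G^*+RWR^T+O(\varepsilon^2).\tag{4.2}
$$

The optimality conditions of the $\mathcal U$-Step, with multiplier $\Lambda\in\mathcal V$, are

$$
\operatorname{proj}_{\mathcal V}\big(R^T(A(x+d)-\hat X)R\big)=0,\qquad \mathscr A^\star(\hat G+\hat H\mathscr Ad+R\Lambda R^T)=0.
$$

Put $h=x+d-x^*$ and $W'=W+\Lambda$. By (4.2) and $\mathscr A^\star G^*=0$, these conditions form the square linear system

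$$
\operatorname{proj}_{\mathcal V}\big(R^T(\mathscr Ah)R\big)=O(\varepsilon^2),\qquad \mathscr A^\star(\hat H\mathscr Ah+RW'R^T)=O(\varepsilon^2),
$$

whose right sides do not depend on $(h,W')$.

The limiting homogeneous system is $\operatorname{proj}_{\mathcal V}\mathscr Ah=0$, $\mathscr A^\star(H\mathscr Ah+W')=0$. The first equation gives $h\in\mathcal U_f$. Pairing the second with $h$ gives $h=0$, and then (T) gives $W'=0$. The system is thus uniformly invertible for small $\varepsilon$, and $h=O(\varepsilon^2)$.

By compactness of the unit sphere, $\langle\mathscr Ad,\hat H\mathscr Ad\rangle$ remains positive definite on the null space of the constraint for small $\varepsilon$. So this stationary point is the unique minimizer. ∎

## 5. A counterexample on the relative boundary

We show that the relative interior assumption cannot be removed from Theorem 3.1(2). Let $A$ be the identity of $S_5$, so that (T) holds, and take

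$$
k=2,\qquad X^*=\operatorname{Diag}(1,0,0,0,-1),\qquad G^*=\operatorname{Diag}(1,\tfrac12,\tfrac12,0,0).
$$

Here $p=1$, $q=4$ and $G^*\in\partial F_2(X^*)$. All the hypotheses stated in [8, Theorem 3.4] are satisfied.

**Proposition 5.1.** *For these data, $L$ is not twice differentiable at $0$.*

*Proof.* Let $U(a,b)\in\mathcal U$ have entries $U_{12}=U_{21}=a$ and $U_{25}=U_{52}=b$, and zeros elsewhere. Put $\varphi(a,b)=L(U(a,b))-1$ and

$$
T_s=\begin{pmatrix}1&a&0\\a&s&b\\0&b&-1\end{pmatrix}.
$$

The principal submatrix of $X^*+U(a,b)$ on the indices $1,2,5$ is $T_0$.

*Lower bounds.* By Lemma 2.1, every $G\in\mathcal C$ with the same middle block as $G^*$ satisfies $L(U)\ge\langle G,X^*+U\rangle$. Taking $G=G^*$ gives $\varphi\ge0=\varphi(0,0)$.

If $b=\pm a$, then $T_0$ has eigenvalues $0$ and $\pm\rho$, where $\rho=\sqrt{1+2a^2}$. Let $G$ equal $\frac12(I+T_0/\rho)$ on the indices $1,2,5$, with $G_{33}=\frac12$ and zeros elsewhere. Then $G\in\mathcal C$, and its middle block is that of $G^*$. Hence

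$$
\varphi(a,\pm a)\ge\rho-1=a^2+O(a^4).\tag{5.1}
$$

*Upper bounds.* Fix $s\in(0,1)$. For small $(a,b)$, the eigenvalues $\tau_1>\tau_2>\tau_3$ of $T_s$ are close to $1,s,-1$. Take $V=\operatorname{Diag}(0,s,\tau_2,-s-\tau_2,0)\in\mathcal V$. The two largest eigenvalues of $X^*+U(a,b)+V$ are $\tau_1$ and $\tau_2$, so

$$
\varphi(a,b)\le\tau_1-1+\tfrac12(\tau_2-s).
$$

When $ab=0$, the eigenvalues are found from a $2\times2$ block, and we obtain

$$
\varphi(a,0)\le\frac{a^2}{2(1-s)}+O(a^4),\qquad \varphi(0,b)\le\frac{b^2}{2(1+s)}+O(b^4).\tag{5.2}
$$

Suppose that $L$ is twice differentiable at $0$. Since the origin minimizes $\varphi$, we have $\varphi(a,b)=\kappa(a,b)+o(a^2+b^2)$ for a quadratic form $\kappa$. By (5.1), $\kappa(1,\pm1)\ge1$. Since (5.2) holds for every $s\in(0,1)$, we also have $\kappa(1,0)\le\frac12$ and $\kappa(0,1)\le\frac14$. The parallelogram law now gives

$$
2\le\kappa(1,1)+\kappa(1,-1)=2\kappa(1,0)+2\kappa(0,1)\le\tfrac32,
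$$

a contradiction. ∎

## 6. Conclusions

Under transversality, one exponential chart produces both the smooth track and its multiplier. For a relative interior subgradient, the multiplier remains a subgradient along the track. This proves that the $\mathcal U$-Lagrangian is analytic near the origin and gives its gradient and Hessian. For a relative boundary subgradient, the same formulas describe the Lagrangian along the track, although the $\mathcal U$-Lagrangian itself may have no Hessian.

## References

[1] Lewis, A. S., Overton, M. L. (1996). Eigenvalue optimization. *Acta Numer.* 5:149–190.

[2] Overton, M. L., Womersley, R. S. (1993). Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices. *Math. Program.* 62:321–357.

[3] Hiriart-Urruty, J.-B., Ye, D. (1995). Sensitivity analysis of all eigenvalues of a symmetric matrix. *Numer. Math.* 70(1):45–72.

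[4] Overton, M. L., Womersley, R. S. (1995). Second derivatives for optimizing eigenvalues of symmetric matrices. *SIAM J. Matrix Anal. Appl.* 16(3):697–718.

[5] Shapiro, A., Fan, M. K. H. (1995). On eigenvalue optimization. *SIAM J. Optim.* 5(3):552–569.

[6] Lemaréchal, C., Oustry, F., Sagastizábal, C. (2000). The $\mathcal U$-Lagrangian of a convex function. *Trans. Amer. Math. Soc.* 352(2):711–729.

[7] Oustry, F. (1999). The $\mathcal U$-Lagrangian of the maximum eigenvalue function. *SIAM J. Optim.* 9(2):526–549.

[8] Huang, M., Lu, Y., Yuan, J. L., Li, Y. (2020). A decomposition algorithm for the sums of the largest eigenvalues. *Numer. Funct. Anal. Optim.* DOI: 10.1080/01630563.2020.1813758.

[9] Daniilidis, A., Drusvyatskiy, D., Lewis, A. S. (2014). Orthogonal invariance and identifiability. *SIAM J. Matrix Anal. Appl.* 35(2):580–598.

[10] Lewis, A. S. (2002). Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.* 13(3):702–725.

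[11] Miller, S. A., Malick, J. (2005). Newton methods for nonsmooth convex minimization: connections among $\mathcal U$-Lagrangian, Riemannian Newton and SQP methods. *Math. Program.* 104:609–633.

[12] Liu, S. (2026). A $\mathcal{VU}$-calculus for composite functions and the $\mathcal U$-Hessian of partly smooth functions. arXiv:2609.18683.

[13] Mifflin, R., Sagastizábal, C. (2000). On $\mathcal{VU}$-theory for functions with primal-dual gradient structure. *SIAM J. Optim.* 11(2):547–571.

[14] Lewis, A. S., Liang, J. (2018). Partial smoothness and constant rank. arXiv:1807.03134.

[15] Lewis, A. S., Sendov, H. S. (2001). Twice differentiable spectral functions. *SIAM J. Matrix Anal. Appl.* 23(2):368–386.

[16] Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA* 35:652–655.

[17] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton: Princeton University Press.
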